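\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\mat}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Full Expressiveness of Binarized Canonical Polyadic Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Binarized canonical polyadic decomposition (B-CP) is a knowledge graph embedding model whose parameters take only the values $+\Delta$ and $-\Delta$.
Kishimoto, Hayashi, Akai, and Shimbo proved that it reproduces every knowledge graph with $N_e$ entities and $N_r$ relations exactly, with $\Delta=1/2$ and embeddings of dimension $8N_eN_r$.
Their proof tracks cancellations in three block matrices through two lemmas and two corollaries.
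We obtain the same theorem, with the same parameters, from a single use of the distributive law.
The resulting formula also shows how to lower the dimension to $4N_e\min\{N_e,N_r\}+4$, which is optimal up to a constant factor.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A knowledge graph records facts as triples made of a subject, an object, and a relation, such as (Paris, France, capitalOf).
A \emph{knowledge graph embedding} (KGE) model assigns vectors to the entities and relations, and computes from them a score for each triple.
High scores are then used to predict facts that the graph lacks.
In canonical polyadic (CP) decomposition~\cite{cp}, the score is the sum of the coordinatewise products of three real vectors of dimension $D$.

To save memory and time, Kishimoto et~al.~\cite{ecir,bcp} introduced \emph{binarized CP} (B-CP), in which every coordinate is $+\Delta$ or $-\Delta$ for a single constant $\Delta>0$.
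The main theorem of~\cite{bcp} says that B-CP is nevertheless \emph{fully expressive}: whatever the graph, the embeddings can be chosen to give every fact the score $1$ and every other triple the score $0$.
For $N_e$ entities and $N_r$ relations, the proof yields $\Delta=1/2$ and $D=8N_eN_r$.

In this paper, we prove that theorem in a few lines and without auxiliary results.
The idea is that
\[
  1=\tfrac12+\tfrac12, \qquad 0=\tfrac12-\tfrac12,
\]
so a vector of zeros and ones is a sum of two vectors with entries $\pm1/2$.
The tensor of a knowledge graph is a sum of $N_eN_r$ outer products of three vectors of zeros and ones.
Multiplying out turns each product into $2^3=8$ components of a B-CP model.

Half of these components add up to a constant tensor, so the dimension can be roughly halved.
We complement this with a lower bound obtained by counting.
Table~\ref{tab:summary} compares the proofs.

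\begin{table}[t]
\centering
\small
\caption{Proofs of the full expressiveness of B-CP. All give exact equality with $\Delta=1/2$.}
\label{tab:summary}
\begin{tabular}{llp{0.38\linewidth}}
\toprule
Proof & Dimension $D$ & Ingredients \\
\midrule
Kishimoto et~al.~\cite{bcp} & $8N_eN_r$ & Block matrices, modular indexing, two lemmas, two corollaries, case analysis \\
Theorem~\ref{thm:main} & $8N_eN_r$ & Distributive law \\
Theorem~\ref{thm:dimension} & $4N_e\min\{N_e,N_r\}+4$ & The same, with terms merged \\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\subsection{Expressiveness of KGEs}

Trouillon et~al.~(2017)~\cite{complex} showed that dimension $N_eN_r$ suffices for ComplEx to represent any knowledge graph.
Kazemi and Poole~(2018)~\cite[Proposition~1]{simple} proved this bound for SimplE, a variant of CP, by reserving one coordinate for each pair of a subject and a relation.
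The first step of our proof is this standard decomposition of a tensor into fibers.
It depends on zero coordinates, which B-CP forbids.

Kishimoto et~al.~(2019)~\cite[Appendix~A]{bcp} avoid zeros by assembling the factor matrices from sign patterns of length four, placed according to rules in modular arithmetic.
They establish a six-part lemma on the periodicity of these matrices, two corollaries, and a cancellation lemma, and then evaluate true and false triples separately.
This is the closest earlier work, and the simplest earlier proof that we know.\footnote{B-CP is also the subject of a later journal article~\cite{tkde}. Its text was not available to us, and our comparisons refer to~\cite{bcp}.}
Section~\ref{sec:full} explains how their matrices relate to ours.

\subsection{Decompositions into Sign Vectors}

Writing an indicator as $(1+\varepsilon)/2$ with $\varepsilon=\pm1$ is a classical device, and we do not claim it as new.
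For instance, it relates the cut norm of a matrix to its $\infty\to1$ norm in the work of Alon and Naor~(2006)~\cite{alonnaor}; see also~\cite[Section~2.1]{khotnaor}.
Our contribution is to observe that this device, applied to the fiber decomposition, proves the entire theorem of~\cite{bcp}.

Riasanovsky and El~Kazdadi~(2024)~\cite{onebit} approximate tensors by linear combinations of outer products of sign vectors, and note that these products span the space of all tensors.
Each of their terms has its own real coefficient, whereas all terms of B-CP share the coefficient $\Delta^3$.

\section{Notation and Preliminaries}
\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and $\mat{1}$ for the all-ones vector of the length required by the context.
The standard basis vectors of $\Rset^{N_e}$ are $\mat{u}_1,\dots,\mat{u}_{N_e}$, and those of $\Rset^{N_r}$ are $\mat{v}_1,\dots,\mat{v}_{N_r}$.
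A vector or tensor is \emph{boolean} if its entries lie in $\{0,1\}$.
All arithmetic is over the real numbers.

The outer product $\mat{a}\otimes\mat{b}\otimes\mat{c}$ is the tensor with $(i,j,k)$ entry $a_ib_jc_k$.
It is linear in each factor.
For a tensor $\ten{X}=(x_{ijk})$, the \emph{fiber} $\mat{x}_{i:k}$ is the vector whose $j$th entry is $x_{ijk}$.

\section{Binarized Tensor Decomposition for Knowledge Graphs}
\label{sec:model}

We identify a knowledge graph on $N_e\ge1$ entities and $N_r\ge1$ relations with the tensor $\ten{X}\in\{0,1\}^{N_e\times N_e\times N_r}$ in which $x_{ijk}=1$ exactly when relation $k$ links subject $i$ to object $j$.

A \emph{B-CP decomposition} of $\ten{X}$ with dimension $D$ and scale $\Delta>0$ is an identity
\begin{equation}
  \ten{X}=\sum_{d\in[D]}\mat{a}_d\otimes\mat{b}_d\otimes\mat{c}_d ,
  \label{eq:bcp}
\end{equation}
where $\mat{a}_d,\mat{b}_d\in\{+\Delta,-\Delta\}^{N_e}$ and $\mat{c}_d\in\{+\Delta,-\Delta\}^{N_r}$.
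These vectors are the columns of the \emph{factor matrices}
$\mat{A},\mat{B}\in\{+\Delta,-\Delta\}^{N_e\times D}$ and $\mat{C}\in\{+\Delta,-\Delta\}^{N_r\times D}$.
The rows of the three matrices are the embeddings of subjects, objects, and relations, respectively.

\section{Main Results}
\label{sec:results}

\subsection{Full Expressiveness of B-CP}
\label{sec:full}

The following is Theorem~1 of~\cite{bcp}, together with the values of $D$ and $\Delta$ obtained in its proof.

\begin{thm}[Kishimoto et~al.~\cite{bcp}]
  \label{thm:main}
  Every $\ten{X}\in\{0,1\}^{N_e\times N_e\times N_r}$ has a B-CP decomposition with $\Delta=1/2$ and $D=8N_eN_r$.
\end{thm}

\begin{proof}
  The proof is the single paragraph of \ref{sec:proof-main}.
\end{proof}

The proof splits each boolean vector $\mat{z}$ into $\mat{z}^{(0)}=\frac12\mat{1}$ and $\mat{z}^{(1)}=\mat{z}-\frac12\mat{1}$.
Although it takes nothing from~\cite{bcp}, it explains the construction given there.
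In a block of that construction belonging to subject $i$ and relation $k$, the four columns of $\mat{A}$ and of $\mat{B}$ are
\[
  \bigl[\,\mat{u}_i^{(0)},\ \mat{u}_i^{(1)},\ -\mat{u}_i^{(1)},\ -\mat{u}_i^{(0)}\,\bigr]
  \quad\text{and}\quad
  \bigl[\,\mat{x}_{i:k}^{(0)},\ \mat{x}_{i:k}^{(0)},\ -\mat{x}_{i:k}^{(1)},\ -\mat{x}_{i:k}^{(1)}\,\bigr].
\]
There are two such blocks.
The columns of $\mat{C}$ equal $\mat{v}_k^{(0)}$ in the first and $\mat{v}_k^{(1)}$ in the second.
Thus both proofs arrive at the same rank-one terms.
Here they come from expanding $\ten{X}$ itself, so no cancellations remain to be verified.

\subsection{Size of the Embeddings}
\label{sec:size}

The same expansion gives a smaller dimension, whose order of magnitude cannot be improved.

\begin{thm}
  \label{thm:dimension}
  Let $M=\min\{N_e,N_r\}$.
  \begin{enumerate}
  \item[(a)] Every $\ten{X}\in\{0,1\}^{N_e\times N_e\times N_r}$ has a B-CP decomposition with $\Delta=1/2$ and $D=4N_eM+4$.
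  \item[(b)] For some $\ten{X}\in\{0,1\}^{N_e\times N_e\times N_r}$, every B-CP decomposition, of any scale, has $D\ge N_eM/3$.
  \end{enumerate}
\end{thm}

\begin{proof}
  Both parts are proved in \ref{sec:proof-dimension}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have derived the full expressiveness of B-CP by writing a tensor as the sum of its fibers and splitting each factor in two.
This accounts for both constants in the original result: $\Delta=1/2$ comes from the splitting, and $8=2^3$ from the three factors.
The worst-case dimension lies between $N_eM/3$ and $4N_eM+4$, where $M=\min\{N_e,N_r\}$.
We leave the best constant for future work.

\appendix

\section{Proof of Theorem~\protect\ref{thm:main}}
\label{sec:proof-main}

\begin{proof}
  Every boolean vector $\mat{z}$ is the sum of the two vectors
  \[
    \mat{z}^{(0)}=\tfrac12\mat{1}
    \qquad\text{and}\qquad
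    \mat{z}^{(1)}=\mat{z}-\tfrac12\mat{1},
  \]
  whose entries all lie in $\{+1/2,-1/2\}$.
  The basis vectors $\mat{u}_i$, $\mat{v}_k$ and the fibers $\mat{x}_{i:k}$ are boolean, and
  \begin{align}
    \ten{X}
    &=\sum_{i\in[N_e]}\sum_{k\in[N_r]}\mat{u}_i\otimes\mat{x}_{i:k}\otimes\mat{v}_k \nonumber\\
    &=\sum_{i\in[N_e]}\sum_{k\in[N_r]}\ \sum_{p,q,r\in\{0,1\}}
      \mat{u}_i^{(p)}\otimes\mat{x}_{i:k}^{(q)}\otimes\mat{v}_k^{(r)} .
    \label{eq:expansion}
  \end{align}
  The first equality holds because only the summand $(i,k)$ contributes to the entry $(i,j,k)$, and it contributes $x_{ijk}$.
  The second is the distributive law.
  The last sum has $8N_eN_r$ terms, each an outer product of three vectors with entries $\pm1/2$, as Eq.~\eqref{eq:bcp} requires.
\end{proof}

\section{Proof of Theorem~\protect\ref{thm:dimension}}
\label{sec:proof-dimension}

\begin{proof}
  (a)
  The $4N_eN_r$ terms of Eq.~\eqref{eq:expansion} with $q=0$ add up to
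  \[
    \sum_{i\in[N_e]}\sum_{k\in[N_r]}\mat{u}_i\otimes\tfrac12\mat{1}\otimes\mat{v}_k
    =\mat{1}\otimes\tfrac12\mat{1}\otimes\mat{1}
    =4\,\bigl(\tfrac12\mat{1}\otimes\tfrac12\mat{1}\otimes\tfrac12\mat{1}\bigr).
  \]
  Replacing them by four copies of $\frac12\mat{1}\otimes\frac12\mat{1}\otimes\frac12\mat{1}$ leaves $4N_eN_r+4$ terms.
  The argument places no condition on the lengths of the three modes, so we may also run it with the second and third modes exchanged.
  This gives $4N_e^2+4$ terms, and we take the smaller decomposition.

  (b)
  We use a standard counting argument.
  Put $L=2N_e+N_r$, and let $S$ consist of the zero tensor and all $N_e\times N_e\times N_r$ outer products of three vectors with entries $\pm1$.
  There are $2^L$ triples of such vectors, and negating the first two vectors preserves the product.
  Hence $|S|\le2^{L-1}+1\le2^L$.

  Let $D^*$ be the least integer such that every boolean tensor of this size has a B-CP decomposition of dimension at most $D^*$, with a scale that may depend on the tensor.
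  Then every such tensor is a positive multiple of a sum of $D^*$ members of $S$.
  The sum determines the boolean tensor, since the two have the same nonzero positions.
  Therefore $2^{N_e^2N_r}\le|S|^{D^*}\le2^{LD^*}$, and
  \[
    D^*\ge\frac{N_e^2N_r}{2N_e+N_r}\ge\frac{N_e^2N_r}{3\max\{N_e,N_r\}}=\frac{N_eM}{3}.
    \qedhere
  \]
\end{proof}

\end{document}
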